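# When Does a Peri-Null Bayes Factor Converge?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A peri-null Bayes factor compares two priors on a single model. Ly and Wagenmakers (2022) showed that it tends to the ratio of the prior densities if the model is Laplace-regular and both densities are four times continuously differentiable. We give a condition for convergence that is necessary as well as sufficient. It applies to testable models that are locally finite-dimensional in Hellinger distance, including non-smooth models, non-identifiable models, and models with parameter-dependent support. One prior must satisfy a doubling condition at the true distribution, the other is arbitrary, and neither needs a density. The Bayes factor then converges to a finite constant exactly when the two priors, magnified around the truth, become proportional. We also characterize boundedness and, under a Kullback–Leibler bound, divergence, and we derive rates and sampling distributions. In the default $t$-test, the Bayes factor in favor of the peri-null has a finite limit if and only if the peri-null distribution function is differentiable at the true effect size.

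**Keywords:** Consistency · Local prior ratio · Limit experiment · Asymptotic sampling distribution

## 1 Introduction

Two hypotheses that share a model $\{f_t:t\in\Theta\}$ and differ in their priors $\Pi_1$ and $\Pi_0$ are compared, given data $y^n=(y_1,\dots,y_n)$, by the Bayes factor

$$
\mathrm{BF}_{10}(y^n)=\frac{\int\prod_{i=1}^n f_t(y_i)\,\Pi_1(dt)}{\int\prod_{i=1}^n f_t(y_i)\,\Pi_0(dt)},\qquad \mathrm{BF}_{01}=1/\mathrm{BF}_{10}.
$$

In a typical application $\Pi_1$ spreads its mass over a wide range of effect sizes $\delta$, while $\Pi_0$ is a 'peri-null' prior concentrated near $\delta=0$. The peri-null accommodates the view that no effect is exactly zero.

This accommodation has a price. Ly and Wagenmakers (2022, Theorem 1) proved that $\mathrm{BF}_{10}$ converges in probability to the ratio $\pi_1(\theta)/\pi_0(\theta)$ of the prior densities at the true parameter $\theta$, so the evidence remains bounded. They assume an identifiable, Laplace-regular model, with six derivatives for the likelihood and four for the priors.

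Earlier work supplies other sufficient conditions. The same limit follows from Dawid (2011), and for continuous positive densities it follows from the Bernstein–von Mises theorem (van der Vaart, 1998, Chapter 10). Likelihood integrals for well-behaved densities are analyzed by Ibragimov and Has'minskii (1981) in non-regular models and by Watanabe (2009) in singular ones. Prior masses of small balls give conditions for consistent model selection (Ghosal et al., 2008), and Andrade and Fukumizu (2019) prove boundedness for overlapping spike-and-slab priors. Doob's (1949) martingale argument needs no smoothness, but it gives the limit only for almost every $\theta$. It is therefore silent at the test value $\delta=0$, which ordinarily has prior probability zero.

The closest precedents for a converse come from analysis. A positive solution of the heat equation has a finite parabolic limit at a boundary point exactly when its boundary measure has a strong derivative there (Gehring, 1960; Sarkar, 2020; for harmonic functions, Loomis, 1943; Ramey and Ullrich, 1988). In statistical terms, the heat equation corresponds to the normal location model with a flat prior in the denominator.

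Below we determine when the Bayes factor converges at a given $\theta$, for general models and general pairs of priors. The main result is the equivalence in Theorem 1(ii). From the analytic literature we borrow the strategy of rescaling and identifying subsequential limits, and from Le Cam (1973) the use of tests to localize the integrals. In a general model there is no explicit kernel to invert. We instead compare the Bayes factor at sample sizes $n,2n,3n,\dots$ and recover the rescaled priors by the moment argument behind uniqueness in de Finetti's theorem. We then derive rates and sampling distributions, work out the $t$-test, and characterize unbounded evidence.

## 2 The Local Prior Ratio

Let $\Theta$ be a measurable space, and let the densities $f_t(y)$ be jointly measurable, with respect to a $\sigma$-finite measure on a countably generated sample space. The observations are i.i.d. with density $f_\theta$. We write $\mathbb P$ and $E$ for probability and expectation under $\theta$, and $E_t$ for expectation under $t$. Put

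$$
\ell_t=f_t/f_\theta,\qquad L_n(t)=\prod_{i=1}^n\ell_t(Y_i),\qquad m_{j,n}=\int L_n\,d\Pi_j,
$$

so that $\mathrm{BF}_{10}=m_{1,n}/m_{0,n}$. With the Hellinger distance $h(s,t)=\|\sqrt{f_s}-\sqrt{f_t}\|_2$, define

$$
\rho(t)=h(\theta,t),\qquad B_r=\{\rho<r\},\qquad V_j(r)=\Pi_j(B_r),\qquad a_n=V_0(n^{-1/2}).
$$

Limits in $r$ are taken as $r\downarrow0$, and $\rightsquigarrow$ denotes convergence in distribution. We use the cutoff $\chi_M(x)=\min\{1,(M+1-x)_+\}$.

Distinct distributions can have the same likelihood at every sample generated under $\theta$. The Bayes factor cannot separate them, so we work with the pseudo-metric

$$
d(s,t)=e(s,t)+|\rho(s)-\rho(t)|,\qquad e(s,t)^2=E\big(\ell_s^{1/4}-\ell_t^{1/4}\big)^2 .
$$

It satisfies

$$
e(\theta,t)\le\rho(t),\qquad e(s,t)^2\le 2h(s,t)^2+2\rho(s)h(s,t). \tag{1}
$$

The first bound follows from $|x^{1/4}-1|\le|x^{1/2}-1|$. For the second, the integrand of $e^2$ is at most $2(\sqrt{\ell_s}-\sqrt{\ell_t})^2$ on $\{\ell_s\ge1/4\}$. The complement has probability at most $4\rho(s)^2$. There we bound the integrand by $|\sqrt{\ell_s}-\sqrt{\ell_t}|$ and apply the Cauchy–Schwarz inequality.

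**Definition 1 (Local prior ratio).** A function $g$ is *admissible at radius $r$* if $|g|\le1$, $g$ vanishes outside $B_r$, and $|g(s)-g(t)|\le d(s,t)/r$ for all $s,t$. For a finite signed measure $\Delta$ on $B_r$, let $\|\Delta\|_{d,r}$ be the supremum of $|\int g\,d\Delta|$ over these functions. We say that $\Pi_1$ has *local ratio* $c\in[0,\infty)$ to $\Pi_0$ at $\theta$ if

$$
\|\Pi_1-c\,\Pi_0\|_{d,r}=o\big(V_0(r)\big).
$$

Admissible functions are measurable, because they are $h$-continuous by (1) and $(\Theta,h)$ is separable with measurable balls. The choice $g=(1-\rho/r)_+$ gives

$$
\tfrac12V_1(r/2)\le c\,V_0(r)+\|\Pi_1-c\,\Pi_0\|_{d,r}. \tag{2}
$$

### 2.1 Example

If $\Pi_1\ll\Pi_0$ and $d\Pi_1/d\Pi_0(t)\to c$ as $\rho(t)\to0$, the local ratio is $c$. This is the familiar ratio of prior ordinates.

A local ratio can also exist for mutually singular priors. Consider uniform distributions on intervals, with true interval $(0,1)$. Let $\Pi_1$ draw the interval $(0,1+s)$ and let $\Pi_0$ draw $(-s,1)$, where $s$ is uniform on $(0,1)$. Both intervals have $L_n=(1+s)^{-n}$, so $\mathrm{BF}_{10}=1$. They are at $d$-distance zero, and the local ratio is $1$.

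Using $h$ in Definition 1 would give the wrong answer here. The function $g=\min\{h(\cdot,\operatorname{supp}\Pi_0),(r-\rho)_+\}/r$ would be admissible. It vanishes on the support of $\Pi_0$, and on the support of $\Pi_1$ it is at least $1/4$ where $r/4\le\rho\le3r/4$. Since $V_0(r)=V_1(r)\sim r^2$, its integral against $\Pi_1-\Pi_0$ is not $o(V_0(r))$.

## 3 The Bayes Factor Converges Exactly When the Local Ratio Exists

We impose three conditions.

**(C1) Local finite dimension.** For each $\varepsilon>0$ there is an $N(\varepsilon)<\infty$ such that, for all small $r$, the ball $B_r$ is a union of $N(\varepsilon)$ sets of $h$-diameter at most $\varepsilon r$.

**(C2) Remote parameters are negligible.** Both priors are finite on some ball, and $\int_{\rho\ge r}L_n\,d\Pi_j=o_{\mathbb P}(n^{-k})$ for all $r,k>0$ and $j=0,1$.

**(C3) Doubling.** $V_0(r)>0$ for all $r>0$, and $V_0(2r)=O(V_0(r))$.

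Condition (C1) holds if, on some ball $B_r$, the distance $h$ is comparable to a power of a Euclidean distance, as in the uniform model. It is inherited by submodels and does not depend on the parametrization. It also holds for normal location mixtures with a bounded number of components and bounded locations (Gassiat and van Handel, 2014, Theorem 3.3).

Condition (C2) holds for all proper priors if $\theta$ can be tested uniformly consistently against each set $\{\rho\ge r\}$. Indeed, a majority vote over blocks makes both error probabilities exponentially small, and Markov's inequality applies. Conditioning on the first $k$ observations extends this to locally finite improper priors with $m_{j,k}<\infty$ almost surely.

Condition (C3) concerns only one prior, and the two labels may be exchanged. It allows atoms, lower-dimensional supports, and densities with polynomial zeros or poles.

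**Theorem 1 (Limit of a peri-null Bayes factor: necessary and sufficient conditions).** *Assume (C1)–(C3).*

*(i) $\mathrm{BF}_{10}(Y^n)=O_{\mathbb P}(1)$ if and only if $V_1(r)=O(V_0(r))$.*

*(ii) For every $c\in[0,\infty)$,*

$$
\mathrm{BF}_{10}(Y^n)\overset{\mathbb P}{\to}c\quad\Longleftrightarrow\quad \Pi_1\text{ has local ratio }c\text{ to }\Pi_0\text{ at }\theta .
$$

*In particular, the limit is zero if and only if $V_1(r)=o(V_0(r))$.* ◇

*Proof.* We use Lemmas 1–3 from the appendices. By Lemma 1(e), both $m_{0,n}/a_n$ and its reciprocal are $O_{\mathbb P}(1)$.

(i) If $V_1=O(V_0)$, then $m_{1,n}=O_{\mathbb P}(a_n)$ by Lemma 1(d), and the Bayes factor is bounded in probability. Conversely, a bounded Bayes factor gives $m_{1,n}=O_{\mathbb P}(a_n)$. By Lemma 1(b), $m_{1,n}\ge\frac12V_1(1/(8\sqrt n))$ with probability at least $1/2$. Hence $V_1(1/(8\sqrt n))=O(a_n)$, and monotonicity and (C3) yield $V_1=O(V_0)$.

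(ii) Either side of the equivalence implies $V_1=O(V_0)$, by part (i) or by (2). Lemma 2 therefore applies. Every subsequence has a further subsequence, with limiting priors $\nu_0,\nu_1$, along which

$$
a_n^{-1}(m_{0,kn},m_{1,kn})\rightsquigarrow(\bar m_{0,k},\bar m_{1,k})\qquad\text{for every }k\ge1. \tag{3}
$$

Here $\bar m_{j,k}$ is the marginal likelihood ratio under $\nu_j$ of $k$ observations from the limit experiment, defined in (9).

Suppose that the local ratio is $c$. Then $\nu_1=c\nu_0$ by Lemma 2(b), so $\bar m_{1,1}=c\bar m_{0,1}$. By (3), $(m_{1,n}-cm_{0,n})/a_n\to0$ in probability along the further subsequence. The original subsequence was arbitrary, so $\mathrm{BF}_{10}\to c$ in probability.

Suppose conversely that $\mathrm{BF}_{10}\to c$ in probability. Take any sequence of radii $r\to0$ and put $n=\lceil r^{-2}\rceil$. Pass to a subsequence as above, along which $n$ is strictly increasing. For each $k$, since $a_{kn}\le a_n$,

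$$
\frac{m_{1,kn}-cm_{0,kn}}{a_n}=\big(\mathrm{BF}_{10}(Y^{kn})-c\big)\frac{m_{0,kn}}{a_n}\overset{\mathbb P}{\to}0 .
$$

Thus $\bar m_{1,k}=c\bar m_{0,k}$ almost surely for all $k$. Lemma 3 gives $\nu_1=c\nu_0$, and Lemma 2(c) gives $\|\Pi_1-c\Pi_0\|_{d,r}=o(a_n)$ along the subsequence. Since $a_n\le V_0(r)$ and the radii were arbitrary, the local ratio is $c$.

The last assertion follows from (2), (C3), and $\|\Pi_1\|_{d,r}\le V_1(r)$. ∎

The Bayes factor is symmetric in the observations, so any limit in probability is constant by the zero–one law of Hewitt and Savage (1955). Theorem 1 therefore accounts for every finite limit in probability.

In smooth models the criterion has a Euclidean form. Call the model *regular at $\theta$* if $\theta$ is an interior point of $\Theta\subset\mathbb R^p$, the model is differentiable in quadratic mean at $\theta$ with nonsingular Fisher information $I$, and $\inf_{\|t-\theta\|\ge\varepsilon}\rho(t)>0$ for all $\varepsilon>0$.

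**Corollary 1 (Regular models).** *Let the model be regular at $\theta$, and assume (C2) and (C3). Then $\mathrm{BF}_{10}\to c\in[0,\infty)$ in probability if and only if, for every continuous $\varphi$ with compact support,*

$$
\int\varphi\Big(\frac{t-\theta}{r}\Big)\,(\Pi_1-c\,\Pi_0)(dt)=o\big(V_0(r)\big). \tag{4}
$$

*If $\Pi_0$ has a density that is continuous and positive at $\theta$, this is equivalent to $\Pi_1(\theta+rR)/\Pi_0(\theta+rR)\to c$ for every nonempty bounded box $R=\prod_l(u_l,u_l']$.* ◇

*Proof.* Let $\dot l$ be the score at $\theta$. We have $\ell_t^{1/4}-1=(\sqrt{\ell_t}-1)/(1+\ell_t^{1/4})$, and the bounded factor $1/(1+\ell_t^{1/4})$ tends to $1/2$ in probability as $t\to\theta$. Hence $\ell_t^{1/4}-1=\frac14(t-\theta)^T\dot l+o(\|t-\theta\|)$ in $L^2(\mathbb P)$. Uniformly for bounded $u,u'$,

$$
\frac{h(\theta+ru,\theta+ru')}{r}\to\tfrac12\|I^{1/2}(u-u')\|,\qquad
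\frac{e(\theta+ru,\theta+ru')}{r}\to\tfrac14\|I^{1/2}(u-u')\|. \tag{5}
$$

Moreover, $\rho(t)$ is comparable to $\|t-\theta\|$ on small balls $B_r$, so (C1) holds. Both (4) and the existence of a local ratio imply $V_1=O(V_0)$. We may therefore alter test functions supported in $B_{Mr}$, for fixed $M$, by a uniform $o(1)$.

Assume (4), and let $g_r$ be admissible along a sequence $r\to0$. By (5), the functions $u\mapsto g_r(\theta+ru)$ are asymptotically equicontinuous, and they vanish outside a fixed compact set. A subsequence converges uniformly to a continuous $\varphi$. Applying (4) to $\varphi$ shows that the local ratio is $c$.

Conversely, assume that the local ratio is $c$. It suffices to prove (4) for Lipschitz $\varphi$. Choose $M$ so that $\varphi_r=\varphi((\cdot-\theta)/r)$ vanishes outside $B_{Mr}$ for small $r$. For a sufficiently large constant $K$, (5) shows that

$$
\chi_M(\rho(t)/r)\inf_{s\in B_{(M+1)r}}\{\varphi_r(s)+Kd(s,t)/r\}
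$$

differs from $\varphi_r(t)$ by a uniform $o(1)$. It is a bounded multiple of a function admissible at radius $(M+1)r$, which proves (4).

If $\pi_0$ is continuous and positive at $\theta$, then (4) says that $r^{-p}\Pi_1(\theta+r\,\cdot)$ converges vaguely to $c\pi_0(\theta)$ times Lebesgue measure. This is equivalent to convergence on boxes. ∎

For two continuous positive densities, Corollary 1 returns the limit found by Ly and Wagenmakers (2022). Their sampling distributions extend as well. Let $\|\cdot\|_{h,r}$ be defined as in Definition 1 with $h$ in place of $d$. It is at most the total variation norm on $B_r$.

**Theorem 2 (Rate and asymptotic sampling distribution).** *Assume (C1)–(C3), and let $\alpha>0$ and $c\in[0,\infty)$.*

*(i) If $\|\Pi_1-c\Pi_0\|_{h,r}=O(r^\alpha V_0(r))$, then $\mathrm{BF}_{10}-c=O_{\mathbb P}(n^{-\alpha/2})$.*

*(ii) Let the model be regular at $\theta$, and let the image of $\Pi_0/a_n$ under $t\mapsto\sqrt n(t-\theta)$ converge vaguely to $\lambda$. Let $q$ be continuous with $q(xu)=x^\alpha q(u)$ for $x\ge0$. If $\Delta(dt)=\Pi_1(dt)-\{c+q(t-\theta)\}\Pi_0(dt)$ satisfies $\|\Delta\|_{h,r}=o(r^\alpha V_0(r))$, then*

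$$
n^{\alpha/2}(\mathrm{BF}_{10}-c)\rightsquigarrow\frac{\int q\Lambda\,d\lambda}{\int\Lambda\,d\lambda},\qquad \Lambda(u)=e^{u^TG-u^TIu/2},\quad G\sim\mathcal N(0,I),
$$

*where $I$ is the Fisher information.* ◇

*Proof.* In case (i), set $\Delta=\Pi_1-c\Pi_0$. In both cases, restrict $\Delta$ to the ball $B_{\bar r}$ of Appendix A. In case (ii), take $\bar r$ so small that $\rho(t)$ is comparable to $\|t-\theta\|$ there. Then $|\Delta|\le\Pi_1+C\Pi_0$.

Put $\eta_k=\chi_1(2^{-k}\sqrt n\rho)$ and $r_k=2^{k+1}/\sqrt n$. Let $k_n$ be the largest $k$ with $r_k\le\bar r$. Since $\eta_{k_n}=1$ on $B_{\bar r/4}$, (8) shows that $\int L_n\,d\Delta$ differs from $R_n=\int\eta_{k_n}L_n\,d\Delta$ by $o_{\mathbb P}(n^{-\alpha/2}a_n)$.

Fix $\varepsilon>0$, take $\psi_n$ from Lemma 1(c), and set $H(t)=E_t[\psi_n\operatorname{sign}R_n]$. Fubini's theorem and the Cauchy–Schwarz inequality give

$$
E[\psi_n|R_n|]=\int\eta_{k_n}H\,d\Delta,\qquad |H(s)-H(t)|\le\sqrt n\,h(s,t)\big(\sqrt{E_s\psi_n}+\sqrt{E_t\psi_n}\big).
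$$

Write $\eta_{k_n}=\sum_{k=0}^{k_n}\zeta_k$, where $\zeta_0=\eta_0$ and $\zeta_k=\eta_k-\eta_{k-1}$. Each $\zeta_k$ takes values in $[0,1]$, vanishes outside $B_{r_k}$, and is $2\sqrt n$-Lipschitz for $h$. Where $\zeta_k>0$, Lemma 1(c) gives

$$
|H(t)|\le\sqrt{E_t\psi_n}\le b_k:=C_\varepsilon e^{-4^k/256}.
$$

Consequently $\zeta_kH$ is bounded by $b_k$ and is $4b_k\sqrt n$-Lipschitz. Using (7),

$$
E[\psi_n|R_n|]\le\sum_{k\le k_n}2^{k+3}b_k\|\Delta\|_{h,r_k}
\le Cn^{-\alpha/2}a_n\sum_{k\le k_n}2^{k(1+\alpha+\gamma)}b_k\frac{\|\Delta\|_{h,r_k}}{r_k^\alpha V_0(r_k)} .
$$

The last sum is bounded in case (i), and it tends to zero by dominated convergence in case (ii). As $\mathbb P(\psi_n<1/2)\le\varepsilon$, this proves (i). In case (ii) it gives

$$
n^{\alpha/2}\,\frac{m_{1,n}-cm_{0,n}}{a_n}=\frac1{a_n}\int_{B_{\bar r}}q\big(\sqrt n(t-\theta)\big)L_n(t)\,\Pi_0(dt)+o_{\mathbb P}(1).
$$

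It remains to show that the right-hand side and $m_{0,n}/a_n$ converge jointly to $\int q\Lambda\,d\lambda$ and $\int\Lambda\,d\lambda$. Restrict $u=\sqrt n(t-\theta)$ to a large cube, and partition it into small boxes with $\lambda$-null boundaries. On each box, replace $q$ and $L_n$ by their values at one point. By Lemma 1(a) and (5), the limit superior of the mean absolute error vanishes with the mesh.

The resulting finite sums converge jointly, because $L_n(\theta+u/\sqrt n)$ converges to $\Lambda(u)$ in finite-dimensional distributions (van der Vaart, 1998, Theorem 7.2). Let the mesh shrink, and then let the cube grow, using Lemma 1(d) and monotone convergence for $q_+$, $q_-$, and $1$. The same lemma shows that the limiting integrals are finite. The denominator is positive by Lemma 1(e). ∎

To recover the smooth case, let $\pi_0$ be continuous and positive at $\theta$ and put $v=\log(\pi_1/\pi_0)$. If $v$ is differentiable at the single point $\theta$, then $\alpha=1$ and $q(u)=c\dot v^Tu$ give

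$$
\sqrt n\big(\log\mathrm{BF}_{10}-v(\theta)\big)\rightsquigarrow\mathcal N(0,\dot v^TI^{-1}\dot v).
$$

If instead $v(\theta+u)=v(\theta)+\frac12u^T\ddot vu+o(\|u\|^2)$, then $\alpha=2$ gives

$$
n\big(\log\mathrm{BF}_{10}-v(\theta)\big)\rightsquigarrow\tfrac12G^TI^{-1}\ddot vI^{-1}G+\tfrac12\operatorname{tr}(\ddot vI^{-1}).
$$

These are the two cases of Ly and Wagenmakers (2022, Theorem 2), who absorb the trace into a bias term. The factor $\frac12$ on the quadratic form appears in their proof, although the statement in the arXiv version omits it.

## 4 Examples

### 4.1 The $t$-test with an arbitrary peri-null

Let $Y_i\sim\mathcal N(\delta\sigma,\sigma^2)$, and give $\sigma$ the prior $d\sigma/\sigma$ under both hypotheses. Independently of $\sigma$, let $\delta$ have a Cauchy density $\pi_1$ under the alternative and an arbitrary distribution function $F$ under the peri-null.

The model is regular. Condition (C2) holds because one observation has marginal likelihood at most $1/|y_1|$, and the Kolmogorov–Smirnov test is uniformly consistent against normal distributions outside a neighborhood of the truth. Apply Corollary 1 with the labels exchanged. The factor for $\sigma$ cancels on every box, and at the true $\delta$ we obtain

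$$
\mathrm{BF}_{01}\overset{\mathbb P}{\to}c<\infty\quad\Longleftrightarrow\quad F'(\delta)\text{ exists and equals }c\,\pi_1(\delta). \tag{6}
$$

For instance, let the peri-null put mass $1/(2k(k+1))$ at each of the points $\pm\kappa/k$, $k\ge1$. Then $F'(0)=1/(2\kappa)$. This prior is singular with respect to the alternative, yet under $\delta=0$ the Bayes factor $\mathrm{BF}_{01}$ tends to $1/(2\kappa\pi_1(0))$.

In contrast, take a density proportional to $2+\sin\log|\delta|$ on $[-\kappa,\kappa]$. For $0<x<\kappa$, the quotient $(F(x)-F(0))/x$ is proportional to $2+\frac12(\sin\log x-\cos\log x)$. Under $\delta=0$ the Bayes factor is then bounded in probability, but it has no limit in probability.

### 4.2 The doubling condition cannot be dropped

Let $Y_i\sim\mathcal N(t,1)$ with $\theta=0$. Put $t_k=2^{-k}$, $w_1=1$, and $w_{k+1}=e^{-k^2}w_k$. Let $\Pi_0$ have masses $w_k$ at $t_k$ and $w_k/k^2$ at $-t_k$, and let $\Pi_1$ have masses $w_k/k$ at $-t_k$. Normalizing these finite measures changes the Bayes factor only by a constant. Conditions (C1) and (C2) hold, and $V_1=o(V_0)$, so the local ratio is zero.

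Take $n=k^24^k$ and consider the event $-2\le G\le-1$, where $G=\sqrt n\,\bar Y_n$ is standard normal. In units of $w_ke^{-k^2/2}$, the contributions to $m_{0,n}$ are as follows.

- The atom $-t_k$ contributes $k^{-2}e^{k|G|}$, and $t_k$ contributes at most $e^{-k}$.
- The atoms with index above $k$ contribute $O(e^{-k^2/2})$ in total, since $L_n\le e^2$.
- The atoms with index $k-i$, $i\ge1$, contribute at most $2\exp(-4^ik^2/8+2^{i+1}k)$, since $w_{k-i}/w_k\le e^{ik^2}$. These bounds sum to $o(1)$.

In the same units, $m_{1,n}\ge k^{-1}e^{k|G|}$. Thus $\mathrm{BF}_{10}\ge k(1+o(1))$ with a fixed positive probability. Both parts of Theorem 1 fail without (C3).

## 5 Towards Unbounded Evidence for a Peri-Null

Theorem 1 leaves out the limit $c=\infty$. This case is governed by

$$
T(r)=\int_{B_{\bar r}}e^{-\rho^2/r^2}\,d\Pi_1,
$$

where $\bar r$ is small and fixed. Its value is immaterial, since changing it alters $T(r)$ by $o(V_0(r))$.

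**Theorem 3 (Unbounded evidence).** *Assume (C1)–(C3). If $\mathrm{BF}_{10}\to\infty$ in probability, then $T(r)/V_0(r)\to\infty$. The converse holds provided that $-E\log\ell_t\le K\rho(t)^2$ on some ball, for some $K>0$.* ◇

*Proof.* Suppose that $T(r)/V_0(r)$ is bounded along a sequence $r\to0$, and put $n=\lceil32/r^2\rceil$. Lemma 1(c) and (C3) give

$$
E\Big[\psi_n\int_{B_{\bar r}}L_n\,d\Pi_1\Big]\le K_\varepsilon T(r)=O(a_n).
$$

By (8) and Lemma 1(e), the Bayes factor is bounded in probability along these $n$. This proves the first assertion.

For the converse, take $\bar r$ so small that the Kullback–Leibler bound holds on $B_{\bar r}$. Fix $\varepsilon>0$, put $r_n^2=\varepsilon/(Kn)$, and let $\tilde\Pi$ be the probability measure $e^{-\rho^2/r_n^2}\Pi_1/T(r_n)$ on $B_{\bar r}$. By Jensen's inequality,

$$
m_{1,n}\ge T(r_n)\exp\int\big\{\rho^2/r_n^2-(\log L_n)_-\big\}\,d\tilde\Pi .
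$$

Since $E(\log L_n)_+\le EL_n\le1$, we have $E(\log L_n(t))_-\le Kn\rho(t)^2+1$. Markov's inequality now gives $m_{1,n}\ge e^{-1/\varepsilon}T(r_n)$ with probability at least $1-\varepsilon$. By (C3), $T(r_n)/a_n\to\infty$, and the assertion follows. ∎

In the $t$-test the Kullback–Leibler bound holds, and $\rho$ is locally comparable to the Euclidean distance. Exchanging the labels and integrating out $\sigma$ gives

$$
\mathrm{BF}_{01}\overset{\mathbb P}{\to}\infty\quad\Longleftrightarrow\quad\frac1r\int e^{-(x-\delta)^2/r^2}\,dF(x)\to\infty .
$$

Together with (6), this settles convergence in probability for every $F$ and every true effect size.

In particular, consider a peri-null density supported on $[-\kappa,\kappa]$ that tends to infinity at zero. It receives unbounded support under $\delta=0$, and unbounded evidence accumulates against it when $|\delta|>\kappa$. This requires neither an atom nor a prior that depends on $n$. However, unbounded evidence against the peri-null at *every* $\delta\ne0$ requires $F'=0$ on both half-lines, and only the point-null has this property.

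## 6 Concluding Comments

The ratio of prior ordinates is a special case of a local ratio between two priors. Under (C1)–(C3), the existence of this local ratio is exactly what makes the Bayes factor converge to a finite limit. Smoothness, identifiability, and prior densities play no essential role.

Some restrictions remain. The results concern convergence in probability under a correctly specified i.i.d. model, and the conditions of Theorem 2 are only claimed to be sufficient. If neither prior is doubling, Section 4.2 shows that a different criterion is needed.

## References

Andrade, D. and Fukumizu, K. (2019). Disjunct support spike and slab priors for variable selection in regression under quasi-sparseness. arXiv:1908.09112.

Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd ed. Wiley.

Dawid, A. P. (2011). Posterior model probabilities. In *Philosophy of Statistics*. Elsevier.

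Doob, J. L. (1949). Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*, 23–27. CNRS.

Gassiat, E. and van Handel, R. (2014). The local geometry of finite mixtures. *Trans. Amer. Math. Soc.* 366, 1047–1072.

Gehring, F. W. (1960). The boundary behavior and uniqueness of solutions of the heat equation. *Trans. Amer. Math. Soc.* 94, 337–364.

Ghosal, S., Lember, J. and van der Vaart, A. W. (2008). Nonparametric Bayesian model selection and averaging. *Electron. J. Stat.* 2, 63–89.

Ghosal, S. and van der Vaart, A. W. (2017). *Fundamentals of Nonparametric Bayesian Inference*. Cambridge University Press.

Hewitt, E. and Savage, L. J. (1955). Symmetric measures on Cartesian products. *Trans. Amer. Math. Soc.* 80, 470–501.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.

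Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1, 38–53.

Loomis, L. H. (1943). The converse of the Fatou theorem for positive harmonic functions. *Trans. Amer. Math. Soc.* 53, 239–250.

Ly, A. and Wagenmakers, E.-J. (2022). Bayes factors for peri-null hypotheses. *TEST* 31, 1121–1142. arXiv:2102.07162.

Ramey, W. and Ullrich, D. (1988). On the behavior of harmonic functions near a boundary point. *Trans. Amer. Math. Soc.* 305, 207–220.

Sarkar, J. (2020). On parabolic convergence of positive solutions of the heat equation. arXiv:2012.11234.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.

## Appendix A: Localization

Both appendices assume (C1)–(C3). Fix $\bar r>0$ so small that $V_j(2\bar r)<\infty$ for $j=0,1$ and the cover in (C1) with $\varepsilon=1/5$ exists for all $r\le2\bar r$. Iterating (C3) gives constants $C,\gamma$ with

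$$
V_0(R)\le C(R/r)^\gamma V_0(r),\qquad 0<r\le R\le2\bar r. \tag{7}
$$

In particular $1/a_n=O(n^{\gamma/2})$, so (C2) implies

$$
\int_{\rho\ge r}L_n\,d\Pi_j=o_{\mathbb P}(n^{-k}a_n)\qquad\text{for all }r,k>0. \tag{8}
$$

We use the testing theorem of Le Cam and Birgé (see Ghosal and van der Vaart, 2017, Appendix D). For every $s$ and $n$, it provides a test of $\theta$ against $\{t:h(s,t)<\rho(s)/2\}$ whose errors of both kinds are at most $e^{-n\rho(s)^2/8}$. The following lemma adapts the arguments of Le Cam (1973).

**Lemma 1 (Localization).**

*(a) $E|L_n(s)-L_n(t)|\le2\sqrt n\,h(s,t)$.*

*(b) $\mathbb P\big(m_{j,n}<\frac12V_j(\varepsilon/\sqrt n)\big)\le4\varepsilon$ whenever $0<\varepsilon/\sqrt n\le\bar r$.*

*(c) For each $\varepsilon>0$ there are a constant $K_\varepsilon$ and statistics $\psi_n\in[0,1]$, vanishing where $\prod_if_\theta(y_i)=0$, such that $\mathbb P(\psi_n<1/2)\le\varepsilon$ and*

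$$
E[\psi_nL_n(t)]=E_t\psi_n\le K_\varepsilon e^{-n\rho(t)^2/32},\qquad t\in B_{\bar r}.
$$

*(d) If $V_j=O(V_0)$, then $m_{j,n}=O_{\mathbb P}(a_n)$, and for all $\alpha\ge0$ and $\eta>0$,*

$$
\lim_{M\to\infty}\limsup_{n\to\infty}\mathbb P\Big(\int_{\sqrt n\rho\ge M}(\sqrt n\rho)^\alpha L_n\,d\Pi_j>\eta a_n\Big)=0 .
$$

*(e) Both $m_{0,n}/a_n$ and $a_n/m_{0,n}$ are $O_{\mathbb P}(1)$.* ◇

*Proof.* (a) The left-hand side is at most the $L^1$ distance between the product densities. This is at most twice their Hellinger distance, and the latter is at most $\sqrt n\,h(s,t)$.

(b) By (a), $E\int_{B_{\varepsilon/\sqrt n}}|L_n-1|\,d\Pi_j\le2\varepsilon V_j(\varepsilon/\sqrt n)$. Apply Markov's inequality.

(c) Fix $M\ge1$, and consider the shells $\{2^kM\le\sqrt n\rho<2^{k+1}M\}$ with $k\ge0$ and $2^kM/\sqrt n<\bar r$. Each is covered by at most $N(1/5)$ balls $\{h(s,\cdot)<\rho(s)/2\}$ with centers $s$ in the shell. Let $\psi_n$ be one minus the maximum of the corresponding tests, set to zero where $\prod_if_\theta(y_i)=0$. For $M$ large enough,

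$$
E(1-\psi_n)\le N(1/5)\sum_{k\ge0}e^{-4^kM^2/8}\le\varepsilon/2 .
$$

Points $s,t$ of the same shell satisfy $\rho(s)\ge\rho(t)/2$, so $E_t\psi_n\le e^{-n\rho(t)^2/32}$ on the shells. The constant $K_\varepsilon=e^{M^2/32}$ covers the inner ball as well.

(d) The region $\rho\ge\bar r$ is negligible by (8), since $\rho\le\sqrt2$. By (c) and (7), the rest of the integral, multiplied by $\psi_n/a_n$, has expectation at most

$$
CK_\varepsilon\sum_{k\ge0}(2^{k+1}M)^{\alpha+\gamma}e^{-4^kM^2/32}.
$$

Let $M\to\infty$ and then $\varepsilon\to0$. The bound on $m_{j,n}$ follows because $E\int_{\sqrt n\rho<M}L_n\,d\Pi_j\le V_j(M/\sqrt n)=O(a_n)$.

(e) Combine (b), (d), and (7). ∎

## Appendix B: The Limit Experiment

For a standard probability space $(\Omega,Q)$, we write $Qz=\int z\,dQ$. We fix a version of $z(\omega)$ that is jointly measurable in $(z,\omega)\in L^1(Q)\times\Omega$, for instance the lower limit of conditional expectations along increasing finite partitions that generate the $\sigma$-field.

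We twice use the Lusin–Souslin theorem, by which a continuous injection between Polish spaces maps Borel sets to Borel sets (Kechris, 1995, Theorem 15.1). Two Borel measures with the same image under such a map are therefore equal.

**Lemma 2 (Limiting priors).** *Suppose that $V_1=O(V_0)$. Every subsequence has a further subsequence for which there exist a standard probability space $(\Omega,Q)$, a Polish set $\mathcal Z\subset L^1(Q)$ of nonzero functions $z\ge0$ with $Qz\le1$, and $\sigma$-finite measures $\nu_0,\nu_1$ on $\mathcal Z$ with the following properties.*

*(a) The convergence (3) holds along this subsequence, with limits*

$$
\bar m_{j,k}(\omega_1,\dots,\omega_k)=\int z(\omega_1)\cdots z(\omega_k)\,\nu_j(dz) \tag{9}
$$

*that are finite $Q^k$-almost surely.*

*(b) If the local ratio is $c$, then $\nu_1=c\nu_0$.*

*(c) If $\nu_1=c\nu_0$ and $1\le\sqrt n\,r_n\le2$, then $\|\Pi_1-c\Pi_0\|_{d,r_n}=o(a_n)$ along this subsequence.* ◇

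*Proof.* We (i) construct $\mathcal Z$, (ii) construct the measures, (iii) pass to the limit in the marginal likelihoods, and (iv) do the same for the test functions.

**Step (i).** By (C1) there are disjoint finite index sets $J_1,J_2,\dots$ and points $t_{n,i}\in B_{l/\sqrt n}$, $i\in J_l$, with the following property. For each $l$ and all large $n$, every point of $B_{l/\sqrt n}$ lies within $h$-distance $1/(l\sqrt n)$ of some $t_{n,i}$ with $i\in J_l$. Call these points the $l$-th net, and let $J=\bigcup_lJ_l$.

Pass to a diagonal subsequence along which, for all $i,i'\in J$,

$$
\sqrt n\rho(t_{n,i})\to\rho_i,\qquad\sqrt n\,h(t_{n,i},t_{n,i'})\to h_{ii'},\qquad\sqrt n\,e(t_{n,i},t_{n,i'})\to e_{ii'}.
$$

Since $EL_n\le1$, we may also assume that $(L_n(t_{n,i}))_{i\in J}$ converges in distribution to a law $Q$ on $\Omega=[0,\infty)^J$. Let $Z_i$ be the coordinate functions. Fatou's lemma and Lemma 1(a) give

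$$
QZ_i\le1,\qquad Q|Z_i-Z_{i'}|\le2h_{ii'}. \tag{10}
$$

Define $A(z,z')=Q[(zz')^{1/4}]$, which is continuous on pairs of nonnegative elements of $L^1(Q)$. By independence,

$$
E\big[(L_n(s)L_n(t))^{1/4}\big]=\Big(1-\frac{\rho(s)^2+\rho(t)^2}{4}-\frac{e(s,t)^2}{2}\Big)^n .
$$

The variables on the left have second moments at most one, so they are uniformly integrable. Therefore

$$
A(Z_i,Z_{i'})=\exp\{-(\rho_i^2+\rho_{i'}^2)/4-e_{ii'}^2/2\}. \tag{11}
$$

Let $\mathcal Z$ be the $L^1$ closure of $\{Z_i\}$ with the zero function removed. On $\mathcal Z$ define

$$
\bar\rho(z)=\sqrt{-2\log A(z,z)},\qquad
\bar d(z,z')=\sqrt{\log\frac{A(z,z)A(z',z')}{A(z,z')^2}}+|\bar\rho(z)-\bar\rho(z')| .
$$

By (1), $e_{ii'}\le\rho_i+\rho_{i'}$, so (11) and continuity show that $A>0$ on $\mathcal Z\times\mathcal Z$. Hence $\bar\rho$ and $\bar d$ are finite and continuous. Also by (11),

$$
\bar\rho(Z_i)=\rho_i,\qquad\bar d(Z_i,Z_{i'})=\lim\sqrt n\,d(t_{n,i},t_{n,i'}).
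$$

The triangle inequality thus passes to $\bar d$. If $\bar d(z,z')=0$, then $A(z,z)=A(z',z')=A(z,z')$, so $Q[(z^{1/4}-z'^{1/4})^2]=0$ and $z=z'$. Hence $\bar d$ is a metric on $\mathcal Z$, and the $Z_i$ are dense for it.

**Step (ii).** Encode $t$ by a point $x=(x_0,x_1,\dots)$ of $[0,\infty)\times\prod_lJ_l$. Here $x_0=\sqrt n\rho(t)$, and $x_l$ is the index of the point of the $l$-th net nearest to $t$ in $h$, with ties broken in a fixed order. Let $\mu_{j,n}$ be the image of $\Pi_j/a_n$ restricted to $B_{\bar r}$.

The sets $\{x_0\le M\}$ are compact, and their masses are bounded in $n$ by (7) and $V_1=O(V_0)$. Along a further subsequence, $\mu_{j,n}$ therefore converges vaguely to some $\mu_j$, for $j=0,1$.

For $\mu_j$-almost every $x$ and all $l,l'>x_0$,

$$
h_{x_lx_{l'}}\le1/l+1/l',\qquad|\rho_{x_l}-x_0|\le1/l .
$$

Indeed, fix $l,l'$ and $\eta>0$. The set where $x_0<\min(l,l')$ and one of these bounds fails by more than $\eta$ is open. It has $\mu_{j,n}$-measure zero for large $n$, and hence $\mu_j$-measure zero.

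For such $x$, (10) shows that $Z_{x_l}$ has an $L^1$ limit $Z(x)$, with

$$
Q|Z(x)-Z_{x_l}|\le2/l\qquad(l>x_0). \tag{12}
$$

By (11), $A(Z(x),Z(x))=e^{-x_0^2/2}$. Thus $Z(x)\in\mathcal Z$ and $\bar\rho(Z(x))=x_0$. Let $\nu_j$ be the image of $\mu_j$ under $x\mapsto Z(x)$. It is finite on each set $\{\bar\rho\le M\}$.

**Step (iii).** Fix $k$, $M$, and $l>M+1$. In the integral

$$
a_n^{-1}\int\chi_M(\sqrt n\rho(t))\,L_{kn}(t)\,\Pi_j(dt), \tag{13}
$$

replace the argument of $L_{kn}$ by the nearest point of the $l$-th net. By Lemma 1(a), the mean absolute error is at most $C_M\sqrt k/l$ for large $n$.

The result is a finite linear combination of the $L_{kn}(t_{n,i})$, with coefficients converging to $\int\chi_M(x_0)1\{x_l=i\}\,d\mu_j$. The process $L_{kn}$ is a product of $k$ independent copies of $L_n$. Hence the combination converges in distribution, jointly in $j$, to

$$
\int\chi_M(x_0)\,Z_{x_l}(\omega_1)\cdots Z_{x_l}(\omega_k)\,\mu_j(dx).
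$$

By (12), this lies within $C_Mk/l$ in $L^1(Q^k)$ of

$$
\int\chi_M(\bar\rho(z))\,z(\omega_1)\cdots z(\omega_k)\,\nu_j(dz). \tag{14}
$$

Letting $l\to\infty$ shows that (13) converges to (14) in distribution, jointly in $j$ (Billingsley, 1999, Theorem 3.2).

As $M\to\infty$, (14) increases to $\bar m_{j,k}$. This limit is almost surely finite, because (13) is at most $m_{j,kn}/a_n=O_{\mathbb P}(1)$ for every $M$. Lemma 1(d) at sample size $kn$, together with $a_{kn}\le a_n$, removes the cutoff from (13). This proves (a).

**Step (iv).** Suppose that $|g_n|\le1$, that $g_n$ is $\sqrt n$-Lipschitz for $d$, and that $g_n(t_{n,i})\to g(Z_i)$ for all $i$, where $g$ is bounded and continuous on $\mathcal Z$. On $B_{(M+1)/\sqrt n}$, moving to the nearest point of the $l$-th net changes $g_n$ by at most $C_Ml^{-1/2}$, by (1). Let $n\to\infty$ and then $l\to\infty$, using (12) and dominated convergence. This gives

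$$
a_n^{-1}\int\chi_M(\sqrt n\rho)\,g_n\,d\Pi_j\to\int\chi_M(\bar\rho)\,g\,d\nu_j . \tag{15}
$$

For (b), take $g_n(t)=\Phi\big((\sqrt n\,d(t,t_{n,i}))_{i\in J'}\big)$, where $J'\subset J$ is finite, $|\Phi|\le1$, and $\Phi$ is $1$-Lipschitz for the maximum norm. The corresponding limit is $g(z)=\Phi\big((\bar d(z,Z_i))_{i\in J'}\big)$. The function $\chi_M(\sqrt n\rho)g_n/(2M+2)$ is admissible at radius $(M+1)/\sqrt n$. The local ratio, (7), and (15) thus give

$$
\int\chi_M(\bar\rho)\,g\,d\nu_1=c\int\chi_M(\bar\rho)\,g\,d\nu_0 .
$$

Hence the finite measures $\chi_M(\bar\rho)\nu_1$ and $c\chi_M(\bar\rho)\nu_0$ have the same image under $z\mapsto(\bar d(z,Z_i))_{i\in J}$. This map is continuous, and it is injective because the $Z_i$ are dense for the metric $\bar d$. The two measures are therefore equal. Letting $M\to\infty$ proves (b).

Suppose that (c) fails. Along a further subsequence there are then $\varepsilon>0$ and functions $g_n$, admissible at radius $r_n$, with $|\int g_n\,d(\Pi_1-c\Pi_0)|\ge\varepsilon a_n$. We may assume that $g_n(t_{n,i})$ has a limit $\beta_i$ for each $i$. Since $|\beta_i-\beta_{i'}|\le\bar d(Z_i,Z_{i'})$, the assignment $Z_i\mapsto\beta_i$ is well defined and extends to a bounded $\bar d$-Lipschitz function $g$ on $\mathcal Z$. This function is continuous for the $L^1$ topology.

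We have $\chi_2(\sqrt n\rho)g_n=g_n$. Hence (15) with $M=2$ and $\nu_1=c\nu_0$ gives $\int g_n\,d(\Pi_1-c\Pi_0)=o(a_n)$, a contradiction. ∎

**Lemma 3 (The marginal likelihoods determine the limiting priors).** *In the setting of Lemma 2, if $\bar m_{1,k}=c\,\bar m_{0,k}$ almost surely for every $k\ge1$, then $\nu_1=c\nu_0$.* ◇

*Proof.* The measures may be infinite, so we first reweight them. Put

$$
W=\frac1{1+\bar m_{0,1}+\bar m_{1,1}},\qquad w(z)=Q[Wz].
$$

Since $W>0$ almost surely and $z\ne0$, we have $w>0$ on $\mathcal Z$. By Tonelli's theorem, $\int w\,d\nu_j=Q[W\bar m_{j,1}]\le1$.

Let $D_1,D_2,\dots$ enumerate a countable algebra that generates the $\sigma$-field of $\Omega$, and put $\xi_l(z)=Q[z1_{D_l}]\in[0,1]$. For $k\ge0$ and any indices $l_1,\dots,l_k$, multiply the identity $\bar m_{1,k+1}=c\bar m_{0,k+1}$ by $W(\omega_{k+1})\prod_{b\le k}1_{D_{l_b}}(\omega_b)$ and integrate. This gives

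$$
\int\xi_{l_1}\cdots\xi_{l_k}\,w\,d\nu_1=c\int\xi_{l_1}\cdots\xi_{l_k}\,w\,d\nu_0 .
$$

The images of $w\nu_1$ and $cw\nu_0$ under $\xi=(\xi_l)_{l\ge1}$ are thus finite measures on $[0,1]^{\mathbb N}$ with the same total mass and the same mixed moments. They coincide by the Stone–Weierstrass theorem. The map $\xi$ is continuous and injective, so $w\nu_1=cw\nu_0$. Dividing by $w$ completes the proof. ∎
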